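# Weighted Low Rank Approximation with Additive Error and No Extra Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted low rank approximation asks for a rank $k$ matrix that is close to a given matrix $A$ when each entry carries its own weight. Bhaskara, Ruwanpathirana and Wijewardena showed that, for arbitrary weights in $[0,1]$, any rank $k$ target $L$ with $\|L\|_F^2\le\Lambda\|A\|_F^2$ can be matched up to additive error $\epsilon\|A\|_F^2$ by a matrix of rank $O(k\Lambda/\epsilon^2)$. General results on greedy methods give rank $O(k\Lambda/\epsilon)$. Under the same assumption, we obtain the same error with rank $k$, in time $\mathrm{poly}(dn)\exp(\tilde O(k^2\Lambda/\epsilon^2))$. This is one end of a trade-off between rank and time whose other end is the greedy bound. We also show that $\Lambda$ must appear in either the rank or the time. Under the Planted Clique Hypothesis, fully polynomial algorithms need rank $\tilde\Omega(k\Lambda/\epsilon)$ in the worst case. Under Gap-ETH, keeping the rank equal to $k$ takes time $2^{\Omega(\Lambda)}$.

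## 1 Introduction

The singular value decomposition gives the best low rank approximation of a matrix when all entries matter equally. When some entries are missing or unreliable, one turns to the weighted problem. Its input is $A\in\mathbb R^{d\times n}$, weights $W\in[0,1]^{d\times n}$ and an integer $k$, and it asks for a matrix $L$ of rank at most $k$ that minimizes

$$Cost(L):=\sum_{i,j}W_{ij}(A_{ij}-L_{ij})^2 .$$

This is NP-hard even for $k=1$ [Gillis and Glineur, 2011], and most provable algorithms restrict $W$. Those of [Razenshteyn et al., 2016, Ban et al., 2019] keep the rank at $k$ but need $W$ to have low rank. Those of [Musco et al., 2021, Woodruff and Yasuda, 2024] also exploit structure in $W$, and relax the form of the output.

[Bhaskara et al., 2021] moved the assumption from the weights to the target. If $\|L\|_F^2\le\Lambda\|A\|_F^2$, their greedy algorithm reaches cost $Cost(L)+\epsilon\|A\|_F^2$ with rank $O(k\Lambda/\epsilon^2)$, for every $W$. They left open whether the dependence on $\Lambda$ is needed. The $\ell_p$ version of their result was sharpened by [Woodruff and Yasuda, 2023]. For squared error, the best bound we know of follows from Theorem 1 of [Shalev-Shwartz et al., 2011], which gives additive error $\tau$ with rank $O(\|L\|_*^2/\tau)$. Since the trace norm satisfies $\|L\|_*^2\le k\|L\|_F^2$, this is rank $O(k\Lambda/\epsilon)$.

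In all these additive guarantees the rank grows as the error shrinks. Approximation schemes with no loss in dimension are known for related problems, such as Euclidean embedding with dense regular weights [Anderson et al., 2025] and unweighted $\ell_p$ approximation for even $p$ [Anderson et al., 2026]. We know of none for low rank approximation with arbitrary weights.

**Goals.** We ask how far the output rank can be lowered under the assumption of [Bhaskara et al., 2021], and at what price in running time.

### 1.1 Our results

Throughout, $W\in[0,1]^{d\times n}$ is arbitrary and $0<\epsilon<1$. Our main result allows any multiple of $k$ as the output rank, including $k$ itself.

**Theorem 1.** *Let $L$ be an unknown matrix of rank at most $k$ with $Cost(L)\le\Gamma$ and $\|L\|_F^2\le\Lambda\|A\|_F^2$. For every integer $r\ge1$, a randomized algorithm outputs $L'$ of rank at most $rk$ such that, with probability at least $9/10$,*

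$$Cost(L')\le\Gamma+\epsilon\|A\|_F^2. \tag{1}$$

*Its running time is*

$$\mathrm{poly}(dn)\cdot\exp\left(O\left(k^2\cdot\frac{\Lambda}{\epsilon r}\Big(1+\frac1{\epsilon r}\Big)\log^2\frac{k(2+\Lambda)}{\epsilon}\right)\right),$$

*and is $\mathrm{poly}(dn)$ when $r\ge4\Lambda/\epsilon$.*

Some cases are compared below, for $\Lambda\ge1$. The notation $\tilde O$ hides powers of $\log(k\Lambda/\epsilon)$.

| | Output rank | Time, up to $\mathrm{poly}(dn)$ |
|---|---|---|
| [Bhaskara et al., 2021] | $O(k\Lambda/\epsilon^2)$ | $1$ |
| via [Shalev-Shwartz et al., 2011] | $O(k\Lambda/\epsilon)$ | $1$ |
| Theorem 1, any $1\le t\le\Lambda$ | $O(k\Lambda/(\epsilon t))$ | $\exp(\tilde O(k^2t))$ |
| Theorem 1, $r=1$ | $k$ | $\exp(\tilde O(k^2\Lambda/\epsilon^2))$ |

**Remark.** The degree of the polynomial is an absolute constant. Hence rank $k$ is attained in polynomial time for all fixed $k,\Lambda,\epsilon$, and more generally when $\Lambda\ge1$ and $k^2\Lambda/\epsilon^2\le\log(dn)/(\log\log(dn))^2$. The case $r\ge4\Lambda/\epsilon$ only recovers the known bound.

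One might hope to lower the rank while keeping the time polynomial in all the parameters. Our second result shows that, in the worst case, this can save only logarithmic factors. It answers the question of [Bhaskara et al., 2021] under a standard hypothesis, which is stated in Section 4.

**Theorem 2.** *Assume the Planted Clique Hypothesis. There is a constant $c>0$ such that no algorithm running in time $\mathrm{poly}(d,n,k,\Lambda,1/\epsilon)$ achieves (1) with probability $2/3$ and with either of the following output ranks.*

*(i) Rank $c\,(k\Lambda/\epsilon)/\log^4(k\Lambda/\epsilon)$. This holds even for inputs with large $k=\Theta((\Lambda/\epsilon)^5)$, and one may further fix either $\epsilon=1/8$ or $\Lambda=1$.*

*(ii) Rank $O(\epsilon^{-1+\delta})$ for a constant $\delta\in(0,1)$, even for inputs with $k=\Lambda=1$.*

At the other end of the trade-off, the exponent in Theorem 1 has the right dependence on $\Lambda$, up to logarithmic factors.

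**Theorem 3.** *Assume randomized Gap-ETH. There are constants $c,\epsilon>0$ such that, for $k=1$, no algorithm running in time $2^{c\Lambda}\mathrm{poly}(dn)$ achieves (1) with probability $2/3$ and output rank one.*

### 1.2 Notation and overview

We write $\|X\|_W^2=\sum_{ij}W_{ij}X_{ij}^2$ and use $\circ$ for the entrywise product. The $j$th column of $X$ is $X_j$, and $\|\cdot\|$ is the Euclidean or spectral norm. Running times count arithmetic operations. Singular value decompositions, Gaussian sampling and bounded semidefinite programs are treated as exact polynomial time primitives.

Section 2 gives the rank $k$ algorithm. Section 3 uses it inside a greedy procedure to prove Theorem 1. Section 4 proves Theorems 2 and 3.

## 2 Algorithm with no extra rank

We prove the following statement. Its running time depends only quasi-polynomially on $1/\gamma$, which is what makes the trade-off of Section 3 possible.

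**Proposition 4.** *Let $\alpha,\beta\in(0,1]$ and $\gamma\in(0,1/2]$. In time $\mathrm{poly}(dn)\exp\big(O\big(\frac{k^2}{\alpha\beta}\log^2\frac{k}{\alpha\beta\gamma}\big)\big)$ one can compute $Z$ of rank at most $k$ with $Cost(Z)\le Cost(0)$ such that, with probability at least $1-\gamma$,*

$$Cost(Z)\le\min_{\mathrm{rank}(L)\le k}\Big\{Cost(L)+\alpha\|L\|_W^2+\beta\|L\|_F^2\Big\}+7\gamma\|A\|_W^2 .$$

**Outline.** Once the right factor $V$ is fixed, each row of $A$ is fitted by regression, and the weights enter through one small Gram matrix per row. We guess these Gram matrices from a single sample of columns, in the spirit of exhaustive sampling [Arora et al., 1995]. What remains is a system of quadratic inequalities in $V$. We find a solution of its semidefinite relaxation whose covariance is small in every direction. A single Gaussian sample with these moments then nearly satisfies the system, so no extra rank is needed.

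We may scale so that $\|A\|_W=1$, since $Z=0$ is optimal if $\|A\|_W=0$. Let $G=W\circ A$, with rows $g_i\in\mathbb R^n$, and note that $0<\|G\|_F\le1$. Let $D_i=\mathrm{diag}(W_{i1},\dots,W_{in})$. If $Z$ has rows $z_i$, then

$$Cost(Z)=1-\sum_i\big(2g_i^Tz_i-z_i^TD_iz_i\big). \tag{2}$$

We fix the parameters

$$a=\frac\alpha{10},\quad b=\frac\beta8,\quad \zeta=\frac{\gamma b^2}{k},\quad m=\Big\lceil\frac{10k}{ab}\ln\frac{4k}\zeta\Big\rceil,\quad \theta=\frac{ab}{4\big(k\ln(3/a)+2\ln(1/\gamma)\big)} .$$

### 2.1 Choosing a target subspace

The expression minimized in Proposition 4 is

$$R(L)=1-2\langle G,L\rangle+\|L\|_{W'}^2,\qquad W'_{ij}=(1+\alpha)W_{ij}+\beta\in[\beta,3].$$

It is coercive, so it attains a minimum $R^*\in[0,1]$ over matrices of rank at most $k$. We first find a near-optimal right factor whose row norms are controlled by the input.

**Lemma 5.** *There are $\ell\le k$ and $V^*\in\mathbb R^{n\times\ell}$ with orthonormal columns and rows $v_j$ such that, with $H_i=V^{*T}D_iV^*$:*

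*(a) the quantity $\Phi:=\sum_ig_i^TV^*\big((1+\alpha)H_i+\beta I\big)^{-1}V^{*T}g_i$ lies in $[1-R^*-\gamma,\,1]$;*

*(b) $\|v_j\|^2\le\frac{3k}{\gamma\beta^2}\|G_j\|^2$ for all $j$.*

*Proof.* Let $L$ attain $R^*$. Rescaling one column does not raise the rank, so optimality gives $\sum_iW'_{ij}L_{ij}^2=\langle G_j,L_j\rangle$. Hence $\|L_j\|\le\|G_j\|/\beta$.

Split the SVD as $L=L^{(1)}+L^{(2)}$, where $L^{(1)}$ keeps the singular values whose squares are at least $\gamma/(3k)$. Let $V^*$ consist of the corresponding right singular vectors. Then $\|L_j\|^2\ge\frac{\gamma}{3k}\|v_j\|^2$, which proves (b).

The matrix $L+tL^{(2)}$ has rank at most $k$ for all real $t$, so the quadratic $t\mapsto R(L+tL^{(2)})$ has no linear term. Thus $R(L^{(1)})=R^*+\|L^{(2)}\|_{W'}^2\le R^*+\gamma$. Minimizing row by row gives $\min_UR(UV^{*T})=1-\Phi$. This minimum lies between $0$ and $R(L^{(1)})$, which proves (a). □

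If $\ell=0$, then $Cost(0)=1\le R^*+\gamma$ and $Z=0$ suffices. We assume $\ell\ge1$ from now on.

### 2.2 Guessing the Gram matrices

Let $\mathcal N$ be a $b/(4\ell)$-net of the unit sphere in $\mathbb R^\ell$. Normalizing the points of a grid gives one of size $(k/b)^{O(k)}$. A *sketch* consists of $m$ independent pairs $(j_t,y_t)$, where $j_t=j$ with probability $\|G_j\|^2/\|G\|_F^2$ and, independently, $y_t$ is uniform in $\mathcal N$. It defines the matrices

$$\hat H_i=\frac\ell m\sum_{t=1}^mW_{ij_t}\,y_ty_t^T .$$

Call row $i$ *accurate* if $\pm(\hat H_i-H_i)\preceq aH_i+bI$. Call the sketch *good* if $\sum_{i\text{ inaccurate}}\|g_i\|^2\le\zeta$.

**Lemma 6.** *A sketch is good with probability at least $Q^{-m}/2$, where $Q=3k|\mathcal N|/(\gamma\beta^2)$.*

*Proof.* Consider an ideal sampler, which picks $j$ with probability $\|v_j\|^2/\ell$ and takes the net point nearest to $\bar v_j=v_j/\|v_j\|$. By Lemma 5(b), the actual sampler gives every pair at least $1/Q$ times its ideal probability. So it suffices to show that an ideal sketch is good with probability at least $1/2$.

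Fix $i$. Put $P=aH_i+bI$ and $Y=\ell W_{ij}P^{-1/2}\bar v_j\bar v_j^TP^{-1/2}$. Then

$$0\preceq Y\preceq\frac\ell bI,\qquad \mathbb EY=P^{-1/2}H_iP^{-1/2}\preceq\frac1aI,\qquad \mathbb EY^2\preceq\frac{\ell}{ab}I .$$

The matrix Bernstein inequality [Tropp, 2012] concerns $m$ i.i.d. centered symmetric $\ell\times\ell$ matrices $S$ with $\|S\|\le\rho$ and $\|\mathbb ES^2\|\le\sigma^2$. It states that their average has norm at least $x$ with probability at most $2\ell\exp\big(-\frac{mx^2/2}{\sigma^2+\rho x/3}\big)$. Apply it with $S=Y-\mathbb EY$, $\rho=\ell/b$, $\sigma^2=\ell/(ab)$ and $x=1/2$. Except with probability $2\ell e^{-mab/(10\ell)}\le\zeta/2$, the estimate formed from the exact vectors $\bar v_j$ lies between $H_i-P/2$ and $H_i+P/2$.

Passing to the net changes this estimate by at most $2\ell\cdot b/(4\ell)=b/2$ in spectral norm. So each row is inaccurate with probability at most $\zeta/2$. Since $\sum_i\|g_i\|^2\le1$, Markov's inequality finishes the proof. □

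From a sketch we compute

$$B_i=\frac{\hat H_i+bI}{1-a},\qquad K_i=\frac{B_i+2bI}{(1-a)^3},\qquad q_i(V)=g_i^TVK_i^{-1}V^Tg_i .$$

We always have $K_i\succeq bI$. Since $1+a\le(1-a)^{-1}$ and $(1-a)^{-5}\le1+\alpha\le2$, every accurate row satisfies

$$H_i\preceq B_i,\qquad K_i\preceq(1-a)^{-5}(H_i+4bI)\preceq(1+\alpha)H_i+\beta I. \tag{3}$$

View a random matrix $V\in\mathbb R^{n\times\ell}$ as a vector with mean $\mu$ and second moment matrix $M\succeq\mu\mu^T$. For $\nu\in[0,1]$, let $\mathcal K_\nu$ be the set of such pairs $(\mu,M)$ for which there are $\xi_1,\dots,\xi_d\in[0,1]$ with

$$\mathbb E\|V\|_F^2\le\ell,\qquad \mathbb E[V^TD_iV]\preceq B_i+\xi_iI\ \ \forall i,\qquad\sum_i\xi_i\|g_i\|^2\le\zeta,\qquad\sum_i\mathbb Eq_i(V)\ge\nu. \tag{4}$$

Each expectation is linear in $M$. So $\mathcal K_\nu$ is a compact convex set described by a semidefinite program of polynomial size.

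**Lemma 7.** *If the sketch is good, there is a multiple $\nu\in[0,1]$ of $\gamma$ with $\nu\ge1-R^*-3\gamma$ such that $\mathcal K_\nu$ contains the moments of the point mass at $V^*$.*

*Proof.* Set $\xi_i=0$ on accurate rows and $\xi_i=1$ on the others. The first three constraints hold by (3) and $H_i\preceq I$. Inaccurate rows contribute at most $\zeta/\beta\le\gamma$ to $\Phi$, so (3) gives $\sum_iq_i(V^*)\ge\Phi-\gamma$. Round $\max(0,\Phi-\gamma)$ down to a multiple of $\gamma$ and use Lemma 5(a). □

### 2.3 Reducing the covariance and rounding

An arbitrary point of $\mathcal K_\nu$ may mix many different solutions, and a Gaussian sample from it need not concentrate. Covariance is usually reduced by conditioning in a hierarchy of relaxations [Barak et al., 2011, Guruswami and Sinop, 2011]. We use a search on the basic relaxation instead. It builds on an idea from list-decodable regression [Karmalkar et al., 2019, Raghavendra and Yau, 2020]: a point of minimum norm in a relaxation correlates with every true solution.

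**Lemma 8.** *Let $\mathcal K$ be a compact convex set of pairs $(\mu,M)$ with $M\succeq\mu\mu^T$, given by a semidefinite program. Suppose it contains $(z,zz^T)$ for an unknown $z$ with $\|z\|^2\le\ell$. Then a point of $\mathcal K$ with $M-\mu\mu^T\preceq2\theta I$ can be found by solving at most $(2\ell/\theta)^{\ell/\theta+1}$ semidefinite programs.*

*Proof.* For a vector $c$, the second moment about $c$ is

$$X=M-\mu c^T-c\mu^T+cc^T=(M-\mu\mu^T)+(\mu-c)(\mu-c)^T .$$

It is affine in $(\mu,M)$ and dominates the covariance. Let $\psi(X)=\|(X-\theta I)_+\|_F^2$, where the subscript denotes the positive part. This is the squared distance from $X$ to the convex set $\{X'\preceq\theta I\}$. It is therefore convex and semidefinite representable, with gradient $2(X-\theta I)_+$.

We explore a tree of vectors $c$, rooted at $0$, to depth $\lfloor\ell/\theta\rfloor$. At each node, minimize $\psi(X)$ over the points of $\mathcal K$ with $\mathrm{tr}X\le\ell$.

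- If there is no such point, abandon the node.
- If the minimizer has $X\preceq2\theta I$, return it.
- Otherwise, take an orthonormal eigenbasis of $X$. Create the children $c\pm\sqrt\theta\,e$ for each basis vector $e$ with eigenvalue above $\theta$.

A node has at most $2\ell/\theta$ children, and any returned point is as required. It remains to show that some node returns.

Consider a node at which $w=z-c$ has $\|w\|^2\le\ell$, as is true at the root. Then $ww^T$ is a feasible value of $X$. Suppose the node does not return. Let $X$ be its minimizer and $Y=(X-\theta I)_+\ne0$. First order optimality gives

$$w^TYw\ge\langle Y,X\rangle\ge\theta\,\mathrm{tr}Y .$$

So $\langle e,w\rangle^2\ge\theta$ for some basis vector $e$ with eigenvalue above $\theta$. For the child $c'$ with the matching sign,

$$\|z-c'\|^2=\|w\|^2-2\sqrt\theta\,|\langle e,w\rangle|+\theta\le\|w\|^2-\theta .$$

Such a decrease can occur at most $\lfloor\ell/\theta\rfloor$ times, so a node on this branch returns. □

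Small covariance is enough for one Gaussian sample to succeed.

**Lemma 9.** *Let $(\mu,M)\in\mathcal K_\nu$ have covariance at most $2\theta I$, and let $V$ be Gaussian with these moments. Let $Z$ minimize the cost among matrices of the form $UV^T$. Then $\mathbb E\,Cost(Z)\le1-\nu+3\gamma$.*

*Proof.* Let $E_i$ be the event $V^TD_iV\preceq K_i$. In (2), choose $z_i=VK_i^{-1}V^Tg_i$ if $E_i$ holds and $z_i=0$ otherwise. This shows that

$$Cost(Z)\le1-\sum_iq_i(V)\mathbf 1_{E_i}. \tag{5}$$

The rows with $\xi_i>b$ satisfy $\sum\|g_i\|^2\le\zeta/b$. Also $\mathbb Eq_i(V)\le\ell\|g_i\|^2/b$ for all $i$. These rows therefore contribute at most $\ell\zeta/b^2\le\gamma$ to $\sum_i\mathbb Eq_i(V)$.

Now fix a row with $\xi_i\le b$. We claim that $E_i$ fails with probability at most $\gamma^2$. For $x\in\mathbb R^\ell$, the function $f(V)=\|D_i^{1/2}Vx\|$ is $\|x\|$-Lipschitz in Frobenius norm, and (4) gives $(\mathbb Ef)^2\le x^T(B_i+bI)x$. By Gaussian concentration,

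$$\Pr\big[f>\mathbb Ef+\sqrt{ab}\,\|x\|\big]\le e^{-ab/(4\theta)}=\gamma^2(a/3)^k .$$

Outside this event,

$$f^2\le(1+a)(\mathbb Ef)^2+(1+1/a)\,ab\|x\|^2\le(1+a)\,x^T(B_i+2bI)x .$$

In the Euclidean norm defined by $B_i+2bI$, the unit sphere has an $a$-net of size at most $(3/a)^k$. The norm of a linear map is at most $(1-a)^{-1}$ times its maximum on such a net. So with probability at least $1-\gamma^2$,

$$V^TD_iV\preceq\frac{1+a}{(1-a)^2}(B_i+2bI)\preceq K_i ,$$

which proves the claim.

Every real Gaussian variable $\omega$, centered or not, has $\mathbb E\omega^4\le3(\mathbb E\omega^2)^2$. Since $q_i(V)$ is a sum of squares of Gaussian variables, the triangle inequality in $L^2$ gives $\mathbb Eq_i^2\le3(\mathbb Eq_i)^2$. By Cauchy–Schwarz, $\mathbb E[q_i\mathbf 1_{E_i}]\ge(1-2\gamma)\mathbb Eq_i$. The sum in (5) thus has expectation at least $(1-2\gamma)(\nu-\gamma)\ge\nu-3\gamma$. □

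### 2.4 Algorithm and analysis

**Algorithm 1: Weighted approximation of rank $k$**

1. Start with the single candidate $Z=0$.
2. For each $\ell\in[k]$, repeat the following $\lceil16Q^m\gamma^{-1}\ln(1/\gamma)\rceil$ times.
   - Draw a sketch.
   - For each multiple $\nu\in[0,1]$ of $\gamma$, run the search of Lemma 8 on $\mathcal K_\nu$.
   - Whenever the search returns a point, draw $V$ as in Lemma 9. Fit each row by weighted least squares, and add the resulting $UV^T$ to the candidates.
3. Output the candidate of least cost.

*Proof of Proposition 4.* The output has rank at most $k$ and cost at most $Cost(0)$. Consider the value of $\ell$ from Lemma 5, a good sketch, and the value of $\nu$ from Lemma 7. By Lemmas 8 and 9, the search returns a point, and the resulting candidate has expected cost at most $R^*+6\gamma$. Costs are nonnegative, so its cost is at most $R^*+7\gamma$ with probability at least $\gamma/(R^*+7\gamma)\ge\gamma/8$.

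By Lemma 6, each repetition therefore succeeds with probability at least $\gamma Q^{-m}/16$. All repetitions fail with probability at most $\gamma$. Finally, both $m\ln Q$ and $(k/\theta)\ln(2k/\theta)$ are $O\big(\frac{k^2}{\alpha\beta}\log^2\frac k{\alpha\beta\gamma}\big)$, which gives the running time. □

## 3 Trading rank for time

We now call Algorithm 1 on a sequence of $r$ residuals. The step sizes are those of the Frank–Wolfe method (see [Clarkson, 2010]), and updates of rank $k$ appear in [Allen-Zhu et al., 2017]. In step $t$ we compete with a copy of $L$ scaled by about $1/t$, so the two penalties in Proposition 4 shrink by about $1/t^2$. This lets us take $\alpha$ and $\beta$ larger by a factor of $r$.

**Algorithm 2: Weighted approximation of rank $rk$**

1. Set $\alpha=\min(1,\epsilon r/12)$, $\beta=\epsilon r/(12\Lambda)$, $\gamma=\epsilon/(21r)$ and $X^{(0)}=0$.
2. For $t=1,\dots,r$:
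   - Let $\eta_t=2/(t+1)$ and $A^{(t)}=A-(1-\eta_t)X^{(t-1)}$.
   - Obtain $Z^{(t)}$ by applying Proposition 4 to $A^{(t)}$ and $W$.
   - Set $X^{(t)}=(1-\eta_t)X^{(t-1)}+Z^{(t)}$.
3. Output $L'=X^{(r)}$.

*Proof of Theorem 1.* If $rk\ge\min(d,n)$, output $A$. Otherwise, suppose first that $r<4\Lambda/\epsilon$, so that $\beta<1$. Replace $L$ by $cL$, where $c\in[0,1]$ minimizes $Cost(cL)$. This preserves the hypotheses. It also ensures $\|L\|_W^2\le\langle W\circ A,L\rangle$, and hence $\|L\|_W\le\|A\|_W$.

We have $A^{(t)}=\eta_tA+(1-\eta_t)(A-X^{(t-1)})$ and $\|A-X^{(t)}\|_W=\|A^{(t)}-Z^{(t)}\|_W\le\|A^{(t)}\|_W$. By induction, $\|A^{(t)}\|_W\le\|A\|_W\le\|A\|_F$ for all $t$.

All $r$ calls succeed with probability at least $1-r\gamma\ge9/10$, and we assume that they do. Put

$$e_t=Cost(X^{(t)})-Cost(L),\qquad\kappa=\alpha\|L\|_W^2+\beta\|L\|_F^2\le\frac{\epsilon r}6\|A\|_F^2 .$$

In step $t$, compare $Z^{(t)}$ with $\eta_tL$. Since $A^{(t)}-\eta_tL=(1-\eta_t)(A-X^{(t-1)})+\eta_t(A-L)$, Proposition 4 and convexity give

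$$e_t\le(1-\eta_t)e_{t-1}+\eta_t^2\kappa+7\gamma\|A\|_F^2. \tag{6}$$

Multiply by $t(t+1)$ and sum over $t$. The terms in $e_t$ telescope, leaving

$$e_r\le\frac{4\kappa}{r+1}+7r\gamma\|A\|_F^2\le\epsilon\|A\|_F^2 .$$

The rank is at most $rk$. The running time follows from $\frac1{\alpha\beta}=O\big(\frac\Lambda{\epsilon r}(1+\frac1{\epsilon r})\big)$ and $r<4\Lambda/\epsilon$.

If $r\ge4\Lambda/\epsilon$, we instead let $Z^{(t)}$ be the rank $k$ truncated SVD of $W\circ A^{(t)}$. Among matrices of rank at most $k$, it minimizes

$$\|A^{(t)}-Z\|_W^2+\sum_{ij}(1-W_{ij})Z_{ij}^2,$$

because this differs from $\|W\circ A^{(t)}-Z\|_F^2$ by a constant. So (6) holds with $\kappa=\|L\|_F^2$ and $\gamma=0$, and again $e_r\le\epsilon\|A\|_F^2$. □

## 4 Lower bounds

In this section $A$ is an identity matrix and the weights encode a graph, as in reductions from coloring to matrix completion [Peeters, 1996, Hardt et al., 2014]. The diagonal weights are always $1$. The *gain* of a matrix $Z$ is

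$$Cost(0)-Cost(Z)=2\,\mathrm{tr}Z-\|Z\|_W^2 .$$

### 4.1 Random graphs admit little gain

Given a graph on $[n]$, let $W_{ij}=n^{-2}$ if $ij$ is an edge, and $W_{ij}=1$ otherwise. We show that for a random graph, the gain of a matrix is not much larger than its rank. This is an approximate analogue of the minrank bounds of [Golovnev et al., 2018, Alon et al., 2020]. The first step is a covering argument at each scale, of the kind used for max-norm bounded matrices by [Srebro et al., 2010].

**Lemma 10.** *There is a constant $C$ such that the following holds for $\mathbb G(n,1/2)$ with probability $1-o(1)$. Let $h\in[n]$ and $Z_{ij}=\langle u_i,v_j\rangle$, where the numbers $w_i=\|u_i\|^2+\|v_i\|^2$ satisfy $w_i\le1$ and $\sum_iw_i\le h$. Then*

$$\|Z\|_F^2\le C\|Z\|_W^2+Ch\log^3n .$$

*Proof.* Fix $h$ and a power of two $\lambda\in[1/(2n),1]$. We construct a family $\mathcal F$ of subsets of $[n]^2$, independent of the graph, with $\log|\mathcal F|=O(h\lambda^{-2}\log^2n)$. For every $Z$ as above, it will contain a set $F$ with

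$$\{(i,j):|Z_{ij}|\ge\lambda\}\subseteq F\subseteq\{(i,j):|Z_{ij}|\ge\lambda/2\}. \tag{7}$$

Call $i$ *active* if $w_i\ge\lambda^2$. There are at most $h/\lambda^2$ active indices. As $|Z_{ij}|\le\sqrt{w_iw_j}$, the left side of (7) involves only these. For active $i$, let $m_i=\lceil C_1w_i\lambda^{-2}\ln n\rceil$, where $C_1$ is a large constant. Draw independent standard Gaussian vectors $\omega_1,\omega_2,\dots$, and for active $i,j$ estimate $Z_{ij}$ by

$$\frac1{m_{ij}}\sum_{t\le m_{ij}}\langle\omega_t,u_i\rangle\langle\omega_t,v_j\rangle,\qquad m_{ij}=\min(m_i,m_j).$$

The summands have mean $Z_{ij}$ and subexponential norm $O(\sqrt{w_iw_j})$, and $m_{ij}\ge C_1\ln n$. By Bernstein's inequality, with probability $1-n^{-3}$ the error is

$$O\Big(\sqrt{w_iw_j\ln n/m_{ij}}\Big)=O\big(\lambda/\sqrt{C_1}\big)\le\lambda/8 .$$

Fix an outcome in which this holds for all active pairs, and in which all the projections used are at most $n$ in absolute value. Round the projections to multiples of $n^{-3}$. For large $n$, this moves each estimate by at most $\lambda/8$.

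Let $F$ consist of the active pairs whose rounded estimate has absolute value at least $3\lambda/4$. Then (7) holds. The set $F$ is determined by the active indices, the numbers $m_i$, and $2\sum m_i=O(h\lambda^{-2}\log n)$ rounded projections. Each of these takes $O(\log n)$ bits, which gives the bound on $|\mathcal F|$.

For fixed $F$, the number of pairs in $F$ with weight $1$ is a sum of independent variables in $[0,2]$, with mean at least $|F|/2$. It is below $|F|/4$ with probability at most $e^{-|F|/32}$. Take a union bound over $h$, $\lambda$, and all $F\in\mathcal F$ of size at least $C_2h\lambda^{-2}\log^2n$, for a large constant $C_2$. With probability $1-o(1)$, all $h$, $\lambda$ and $Z$ then satisfy

$$\#\{|Z_{ij}|\ge\lambda\}\le4\,\#\{W_{ij}=1,\ |Z_{ij}|\ge\lambda/2\}+C_2h\lambda^{-2}\log^2n .$$

Multiply by $4\lambda^2$ and sum over the $O(\log n)$ values of $\lambda$. The left side is at least $\|Z\|_F^2-1$, since entries of magnitude below $1/n$ contribute at most $1$. The right side is $O(\|Z\|_W^2+h\log^3n)$. □

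Next we remove the restriction on the norms by repeatedly discarding heavy indices.

**Lemma 11.** *On the event of Lemma 10, every matrix of rank $\rho\ge1$ has gain $O(\rho\log^4n)$.*

*Proof.* Suppose that $Z$ has positive gain. Rescale it to maximize the gain $g$, so that $\mathrm{tr}Z=\|Z\|_W^2=g\le n$. Then $\|Z\|_F^2\le n^2g$. Let $h=\lceil8C\rho\log^3n\rceil$. If $h>n$, there is nothing to prove.

Starting from $Z'=Z$, repeat the following step, which leaves a zero matrix unchanged. Use the SVD to write $Z'=UV^T$ with $\|U\|_F^2=\|V\|_F^2=T:=\|Z'\|_*$, and let $u_i,v_i$ be the rows of $U,V$. Zero out row $i$ and column $i$ whenever $\|u_i\|^2+\|v_i\|^2>2T/h$. This affects at most $h$ indices. Call the result $Z''$. Applying Lemma 10 to $\frac h{2T}Z''$ and using $T^2\le\rho\|Z'\|_F^2$, we get

$$\|Z''\|_F^2\le Cg+\frac{4CT^2\log^3n}h\le Cg+\frac12\|Z'\|_F^2 .$$

After $J=\lceil2\log_2n\rceil$ steps, we have a matrix of rank at most $\rho$ and squared Frobenius norm at most $(2C+1)g$. Its trace is at most $\sqrt{(2C+1)\rho g}$. We have discarded at most $Jh$ diagonal entries, whose squares sum to at most $g$. Hence

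$$g=\mathrm{tr}Z\le\sqrt{(2C+1)\rho g}+\sqrt{Jhg},$$

and so $g=O(\rho\log^4n)$. □

### 4.2 The rank needed in polynomial time

The Planted Clique Hypothesis compares $\mathbb G(N,1/2)$ with the same graph after a clique is planted on a random set, which contains each vertex independently with probability $N^{-1/2-\delta}$. It asserts that, for every fixed $\delta>0$, the acceptance probabilities of any randomized polynomial time test differ by at most $1/8$ for all large $N$. We use the following consequence.

**Theorem 12** ([Nagda and Raghavendra, 2025], Theorem 1.9)**.** *Assume the Planted Clique Hypothesis, and fix $\delta\in(0,1/2)$ and $D\in\mathbb N$. There is a polynomial time samplable distribution $\mathcal P^*$ on $N$-vertex graphs, each containing a clique of size at least $N^{1/2-\delta}$, such that every polynomial time test has advantage $o(N^{-D})$ in distinguishing $\mathcal P^*$ from $\mathbb G(N,1/2)$.*

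To keep $\epsilon$ constant, we need cliques that cover a constant fraction of the vertices. Planted clique covers were used in a different reduction by [Dughmi, 2014].

*Proof of Theorem 2.* (i) Take $\mathcal P^*$ with $\delta=1/6$ and $D=3$, and let $s=\lfloor N^{1/3}\rfloor$. By relabelling the vertices at random, we may assume that a sample contains an $s$-clique whose vertex set is uniformly distributed.

Choose a prime $q\in[N,2N]$, and take the $n=Nq$ vertices $\{0,\dots,N-1\}\times\mathbb F_q$. Consider the lines $\{(x,\sigma x+\tau):0\le x<N\}$ with $\tau\in\mathbb F_q$ and $0\le\sigma<\lceil N/s\rceil$. Their number is $k=q\lceil N/s\rceil$, so $n\le ks\le2n$. Two lines share at most one vertex, and each vertex lies on $\lceil N/s\rceil$ lines.

Place an independent $N$-vertex graph on each line, and decide all remaining pairs by fair coins. In the *null case*, the small graphs come from $\mathbb G(N,1/2)$, so the whole graph is distributed as $\mathbb G(n,1/2)$. In the *planted case*, they come from $\mathcal P^*$.

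Define $W$ as in Section 4.1. Fix $p\in\{1,s\}$ and enlarge the instance to $A=I_{pn}$, giving all new entries weight $1$. Set $\epsilon=1/(8p)$ and $\Lambda=s/p$. The two choices of $p$ give $\epsilon=1/8$ and $\Lambda=1$ respectively. In both cases,

$$\epsilon\|A\|_F^2=n/8,\qquad\Lambda\|A\|_F^2=sn,\qquad k\Lambda/\epsilon\in[8n,16n],\qquad k=\Theta((\Lambda/\epsilon)^5).$$

In the planted case, a vertex misses all $k$ cliques with probability at most $(1-s/N)^{N/s}\le1/e$. By Markov's inequality, the cliques cover at least $n/4$ vertices with probability at least $1/2$. Assign each covered vertex to one clique containing it. Let $L$ have an all-ones block on each resulting class and zeros elsewhere. Then $L$ has rank at most $k$, satisfies $\|L\|_F^2\le sn$, and has gain at least $n/4-1$. An algorithm as in (i) therefore outputs a matrix of the stated rank and of gain at least $n/8-1$, with probability at least $1/3$.

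In the null case, consider any matrix of rank $\rho$. By Lemma 11, with probability $1-o(1)$ it gains $O(\rho\log^4n)$ on the original block. It gains at most $\rho$ on the new diagonal block, by the Eckart–Young theorem, and nothing elsewhere. For small enough $c$, the total is below $n/8-1$.

Running the algorithm within its time bound, and checking the rank and gain of its output, thus separates the two cases with advantage $1/3-o(1)$. Now let a single $N$-vertex graph be given. Place it on a uniformly random line, use $\mathcal P^*$ on the earlier lines, and use $\mathbb G(N,1/2)$ on the later ones. This hybrid test has advantage $(1/3-o(1))/k=\Omega(N^{-2})$, contradicting Theorem 12.

(ii) Use a single $n$-vertex graph, drawn either from $\mathbb G(n,1/2)$ or from $\mathcal P^*$ with clique size $s=\lfloor n^{1/2-\delta/4}\rfloor$. Take $A=I_n$, $k=\Lambda=1$ and $\epsilon=s/(2n)$. In the planted case, the all-ones block on the clique has squared norm $s^2\le n$ and gain at least $s-1$. So the output has gain at least $s/2-1$ with probability $2/3$. Its rank is

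$$O(\epsilon^{-1+\delta})=O(n^{1/2-\delta/4-\delta^2/4})=o(s/\log^4n).$$

By Lemma 11, with probability $1-o(1)$ no such matrix exists in the null case. This again contradicts Theorem 12. □

### 4.3 The time needed with no extra rank

Randomized Gap-ETH [Dinur, 2016, Manurangsi and Raghavendra, 2017] asserts the following for some $\delta>0$. No randomized $O(2^{\delta m})$ time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-\delta)m$ clauses can be satisfied.

*Proof of Theorem 3.* Form the usual graph on the $n\le3m$ occurrences of literals, joining two occurrences if they are consistent and lie in different clauses. Its clique number $\omega$ is the largest number of simultaneously satisfiable clauses. Let $A=I_n$, and let $W$ be $0$ on edges and $1$ elsewhere.

For $Z=uv^T$, put $x_i=|u_iv_i|$ and $S=\sum_ix_i$. Since $W$ is symmetric and $u_i^2v_j^2+u_j^2v_i^2\ge2x_ix_j$, we have $\|Z\|_W^2\ge x^TWx$. The theorem of [Motzkin and Straus, 1965] states that $x^TWx\ge S^2/\omega$ for all $x\ge0$. Every rank one matrix thus has gain at most $2S-S^2/\omega\le\omega$.

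If the formula is satisfiable, the all-ones block on an $m$-clique has gain $m$ and squared norm $m^2\le m\|A\|_F^2$. With $\Lambda=m$ and $\epsilon=\delta/6$, an output satisfying (1) has gain at least $(1-\delta/2)m$. This distinguishes the two cases, so the theorem holds with $c=\delta/2$. □

## 5 Conclusion

A bound on the norm of the target suffices for additive approximation with arbitrary weights and no increase in rank. The parameter $\Lambda$ can be moved gradually from the rank into the exponent of the running time, and under standard hypotheses its role is optimal up to logarithmic factors at both ends. We have not shown that the intermediate points of the trade-off are optimal, nor that the factors $k^2$ and $\epsilon^{-2}$ in the exponent are necessary.

## References

[Allen-Zhu et al., 2017] Allen-Zhu, Z., Hazan, E., Hu, W., and Li, Y. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*.

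[Alon et al., 2020] Alon, N., Balla, I., Gishboliner, L., Mond, A., and Mousset, F. The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics*.

[Anderson et al., 2025] Anderson, P., Bakshi, A., and Hopkins, S. B. Additive approximation schemes for low-dimensional embeddings. arXiv:2509.09652.

[Anderson et al., 2026] Anderson, P., Bakshi, A., and Hopkins, S. B. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699.

[Arora et al., 1995] Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *STOC*.

[Ban et al., 2019] Ban, F., Woodruff, D. P., and Zhang, Q. Regularized weighted low rank approximation. *NeurIPS*.

[Barak et al., 2011] Barak, B., Raghavendra, P., and Steurer, D. Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

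[Bhaskara et al., 2021] Bhaskara, A., Ruwanpathirana, A. K., and Wijewardena, M. Additive error guarantees for weighted low rank approximation. *ICML*.

[Clarkson, 2010] Clarkson, K. L. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*.

[Dinur, 2016] Dinur, I. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*.

[Dughmi, 2014] Dughmi, S. On the hardness of signaling. *FOCS*.

[Gillis and Glineur, 2011] Gillis, N. and Glineur, F. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*.

[Golovnev et al., 2018] Golovnev, A., Regev, O., and Weinstein, O. The minrank of random graphs. *IEEE Transactions on Information Theory*.

[Guruswami and Sinop, 2011] Guruswami, V. and Sinop, A. K. Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746.

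[Hardt et al., 2014] Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. Computational limits for matrix completion. *COLT*.

[Karmalkar et al., 2019] Karmalkar, S., Klivans, A., and Kothari, P. K. List-decodable linear regression. *NeurIPS*.

[Manurangsi and Raghavendra, 2017] Manurangsi, P. and Raghavendra, P. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

[Motzkin and Straus, 1965] Motzkin, T. S. and Straus, E. G. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*.

[Musco et al., 2021] Musco, C., Musco, C., and Woodruff, D. P. Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*.

[Nagda and Raghavendra, 2025] Nagda, A. and Raghavendra, P. On optimal distinguishers for Planted Clique. arXiv:2505.01990.

[Peeters, 1996] Peeters, R. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*.

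[Raghavendra and Yau, 2020] Raghavendra, P. and Yau, M. List decodable learning via sum of squares. *SODA*.

[Razenshteyn et al., 2016] Razenshteyn, I., Song, Z., and Woodruff, D. P. Weighted low rank approximations with provable guarantees. *STOC*.

[Shalev-Shwartz et al., 2011] Shalev-Shwartz, S., Gonen, A., and Shamir, O. Large-scale convex minimization with a low-rank constraint. *ICML*.

[Srebro et al., 2010] Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*.

[Tropp, 2012] Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

[Woodruff and Yasuda, 2023] Woodruff, D. P. and Yasuda, T. New subset selection algorithms for low rank approximation: offline and online. *STOC*.

[Woodruff and Yasuda, 2024] Woodruff, D. P. and Yasuda, T. Reweighted solutions for weighted low rank approximation. *ICML*.
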